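# Residual Networks Learn the Support of the Label Noise: An Implicit Effect of SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mini-batch SGD is thought to clear irrelevant input features out of the first layer of a network. We prove that a skip connection reverses this effect. In a residual network trained on the square loss, SGD makes the first layer select the features that carry the most label noise, even when the loss contains no information about them. For a wide residual block we compute the limit. The Gram matrix of the first layer converges to an explicit thresholded function of the noise matrix $\mathbb E[r^2xx^\top]$, where $r$ is the residual. The threshold scales as weight decay × batch size / step size. For any fixed width and depth, and without weight decay, the first layer aligns with the support of the noise after nearly $d^2$ samples in dimension $d$. Full-batch gradient descent does neither.

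## 1 Introduction

### 1.1 The problem

Beneventano, Pinto and Poggio [1] ask what training writes into the first layer of a network. They argue that it is the support of the target function, and that the cause is a second-order effect of SGD with strength $\eta/b$ (step size over batch size). In their diagonal linear networks, the weight on an irrelevant feature $x_j$ decays at a rate governed by $\mathbb E[y^2x_j^2]$.

The loss does not determine this quantity. Two datasets can define the same loss function and have very different values of $\mathbb E[y^2x_j^2]$. So SGD is exposed to information that gradient descent (GD) never sees. We ask whether the network stores it.

### 1.2 Our contribution

We show that residual networks do. The statistic that sets how fast a feature is erased in [1] sets how fast it is learned once a skip connection is present.

**Theoretical contributions.** Theorem 1 gives the limit of the first layer of a wide residual block, for every initialization scale. An irrelevant feature keeps a weight of order one exactly when its noise level exceeds an explicit threshold. Under a simple condition, the first layer contains these noisy features and nothing else, not even the feature on which the target depends. Proposition 1 shows that GD does not find them. Theorem 2 treats high dimension, narrow blocks and any depth, without weight decay.

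These results do not conflict with the theorems of [1], which concern networks without skip connections. They show that the interpretation proposed there fails for residual networks, and they identify what replaces it.

### 1.3 Background

**SGD removes features.** Weight decay drives the first layer of a two-layer network to the span of the target directions [2]. Gradient noise attracts SGD to smaller subnetworks [3], lowers the rank of linear networks [4], and shrinks their first layer [5]. We know of no earlier proof that least-squares SGD builds features for the conditional variance.

**SGD drifts along the minima.** Label noise makes SGD reduce the trace of the Hessian [6, 7]. Li, Wang and Arora [8] derived the limiting dynamics for general noise, using the method of Katzenberger [9]. Appendix A uses that method. Ziyin et al. [10] describe equilibria through the size of the gradient noise. The closest work is by Arditi et al. [11], who study how anisotropic label noise selects among factorizations of the identity in linear residual networks. Our question is different: the noise depends on the input, and we ask which input features are learned.

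**Finding the support of the variance.** Statisticians estimate this subspace with methods designed for the purpose [12, 13]. Squared labels also arise in SGD when two layers are updated in sequence on the same sample [14]. Here all layers are updated simultaneously, with one step size. The proof of Theorem 2 adapts the perturbed test function method [15] and the noisy power method [16].

## 2 Identification of the noise support in the first layer

Let $\mathcal D$ be a distribution of pairs $(x,y)\in\mathbb R^d\times\mathbb R$, for instance a finite dataset. Assume $S=\mathbb E[xx^\top]\succ0$, and set
$$\beta=S^{-1}\mathbb E[yx],\qquad r=y-\beta^\top x,\qquad \Sigma=\mathbb E[r^2xx^\top].$$
We call $\Sigma$ the *noise matrix*.

**Assumption 1.** We have $\beta\ne0$. In some orthonormal basis, $\beta=|\beta|e_1$ and both $S$ and $\Sigma$ are diagonal.

We work in this basis, which the algorithm does not need to know. As in [1], the features $x_2,\dots,x_d$ are *irrelevant*, since $\mathbb E[yx_j]=0$. Let $P$ be the projection onto them. The *noise level* of feature $j$ is $\rho_j=\mathbb E[r^2x_j^2]$.

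The network is a residual block followed by a linear readout, as in [17]:
$$f_\theta(x)=u^\top\big(x+W_2\,\sigma(W_1x)\big),\qquad W_1\in\mathbb R^{m\times d},\quad W_2\in\mathbb R^{d\times m}.$$
The activation is $C^2$, with $\sigma(0)=0$, $\sigma'(0)=1$ and $\sigma''$ bounded. An example is $\tanh$. At each step SGD draws $b$ independent samples from $\mathcal D$ and sets
$$\theta_{t+1}=(1-\eta\lambda)\theta_t-\frac\eta b\sum_{i=1}^b\big(f_{\theta_t}(x_i)-y_i\big)\nabla_\theta f_{\theta_t}(x_i).$$
Write $\varepsilon=\eta/b$. We call $s=\eta\varepsilon t$ the *slow time*.

**Theorem 1.** *Let $\mathcal D$ have bounded support and satisfy Assumption 1. Fix $\alpha,\kappa>0$. Take weight decay $\lambda=\kappa\varepsilon/2$ and width $m\ge\varepsilon^{-5}$. Initialize $u=0$, and let $W_1,W_2$ have independent $N(0,\alpha^2/m)$ entries.*

*There is $\bar u>0$, depending only on $\mathcal D,\alpha,\kappa$, for which the following holds. Define*
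$$\varphi(\rho)=\left(\sqrt{\frac{\kappa}{\kappa+\bar u^2\rho}}-\frac\kappa\rho\right)_+,\qquad \mu(\rho)=\min\left\{1,\frac{\sqrt{\kappa(\kappa+\bar u^2\rho)}}{\rho}\right\},$$
*with $\varphi(0)=0$ and $\mu(0)=1$.*

1. *For every $\delta>0$ there is $s_0$ with the following property. For every $s_1>s_0$, with probability tending to one as $\eta\to0$, uniformly in $b$ and $m$, all iterates with $s_0\le\eta\varepsilon t\le s_1$ satisfy*
$$\big\|(W_1^\top W_1-\varphi(\Sigma))P\big\|\le\delta,\qquad \big\|(I+W_2W_1-\mu(\Sigma))P\big\|\le\delta.$$
*They also satisfy $\big||u|-\bar u\big|\le\delta$, and $|f_\theta(x)-\beta^\top x|\le\delta$ on the support of $\mathcal D$.*

2. *If $\rho_1\le\kappa$ or $|\beta|\ge1$, then $\bar u\le|\beta|$.*

3. *Suppose that $\rho_1\le\kappa$, $|\beta|^2\le2$, and*
$$\kappa\operatorname{tr}\Sigma>4|\beta|^2\Big(\kappa+\sum_j(\rho_j-\kappa)_+\Big)^2.$$
*Then $\bar u=|\beta|$, and part 1 holds without the factors $P$.*

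Put $\chi(c)=\tfrac12\big(c^2+\sqrt{c^4+4}\big)$. The theorem says that an irrelevant feature stays in the first layer if and only if
$$\rho_j>2\chi(\bar u)\,\frac{\lambda b}{\eta}.$$
The last condition in part 3 holds when a few noisy features sit among many quiet ones. The limit is then explicit and does not depend on the initialization scale.

**Example.** Let $x$ be uniform on $[-\sqrt3,\sqrt3]^d$ with $d\ge3$. Let $y=\frac12x_1+\zeta x_2$, where $\zeta$ is an independent random sign. Then $\rho_2=9/5$ and all other $\rho_j$ equal $1$. For $\kappa=1$, part 3 gives
$$W_1^\top W_1\ \longrightarrow\ \varphi(9/5)\,e_2e_2^\top\approx0.27\,e_2e_2^\top .$$
The target depends only on $x_1$. The first layer ends up looking only at $x_2$.

## 3 It happens only with mini-batch SGD

### 3.1 GD does not find the noise

GD replaces the batch average by the expectation over $\mathcal D$.

**Proposition 1.** *Suppose $y=\beta^\top x+h(x)\zeta$, with $\zeta$ centered and independent of $x$. Then the trajectory of GD does not depend on $h$, whatever the architecture, initialization and step size.*

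*Moreover, in the setting of Theorem 1, GD satisfies the two matrix bounds of part 1 with $\varphi\equiv0$ and $\mu\equiv1$. In the setting of Theorem 2 below, GD moves the block weights by $o(\alpha)$.*

### 3.2 SGD finds it in high dimension

We now allow any fixed number of blocks, each of fixed width:
$$h_0=x,\qquad h_l=h_{l-1}+W_2^l\sigma(W_1^lh_{l-1}),\qquad f_\theta=u^\top h_{\rm last}.$$
Order the irrelevant features so that $\rho_2\ge\rho_3\ge\cdots$. The *noise support* is $\mathcal N=\operatorname{span}(e_2,\dots,e_{k+1})$, where $k$ is fixed and at most the number of neurons.

**Assumption 2.** We have $S=I$. The following hold with constants independent of $d$.

- For every $q$ and every unit vector $w$, $\|w^\top x\|_{L^q}+\|r\|_{L^q}\le C_q$.
- For some $c_0>0$, we have $c_0\le|\beta|\le1/c_0$, $\operatorname{tr}\Sigma\ge c_0d$ and $\rho_{k+1}-\rho_{k+2}\ge c_0$.

An example is Gaussian $x$ with $y=x_1+\zeta\,|(x_2,\dots,x_{k+1})|$.

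**Theorem 2.** *Let Assumptions 1 and 2 hold, and fix $\gamma\in(0,\frac12]$. Take $\lambda=0$, $\eta\le d^{-\gamma}$ and $d^{-1/\gamma}\le\varepsilon\le d^{-1-\gamma}$. Start from $u=\beta$, with independent $N(0,\alpha^2)$ block weights.*

*There are constants $C_1,C_2$ such that, if $0<\alpha\le d^{-C_2}$, the following hold with probability $1-o(1)$ as $d\to\infty$, at step $T=\lceil C_1\log d\rceil\lceil1/(\eta\varepsilon)\rceil$.*

1. *For any $k$ neurons, the projection onto the span of their incoming weight vectors is within $o(1)$ of the projection onto $\mathcal N$, in operator norm.*
2. *The norm of every incoming weight vector has grown by a factor of at least $d$.*

The run uses $O(\varepsilon^{-2}\log d)$ samples. For $\varepsilon=d^{-1-\gamma}$ this is $O(d^{2+2\gamma}\log d)$. When $\mathbb E[y|x]$ is linear, the starting point is essentially a global minimizer whose blocks ignore every irrelevant feature. SGD leaves it.

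## 4 The reason is the motion of the readout

This section explains the mechanism. The proofs are in the appendices.

**Phase 1: fitting the target.** In a number of steps of order $1/\eta$, the network learns $\beta^\top x$. The weights on irrelevant features hardly move. Without weight decay, GD stops here.

**Phase 2: learning the noise.** Consider a small neuron $z=(p,q)$, with incoming weights $p$ and outgoing weights $q$. If $\Delta$ is the current increment of the readout, then to first order
$$z\leftarrow\big(I+\Lambda(u,\Delta)\big)z,\qquad \Lambda(u,\Delta)=\begin{pmatrix}0&\Delta u^\top\\ u\Delta^\top&0\end{pmatrix}.$$
Under SGD the readout keeps moving around $\beta$. For $S=I$, averaging over this motion gives $dz/ds=\mathcal Az$, where
$$\mathcal A=-\frac12\begin{pmatrix}|\beta|^2\Sigma&\Sigma\\ \Sigma&(\operatorname{tr}\Sigma)\beta\beta^\top\end{pmatrix}.\tag{1}$$
The diagonal blocks shrink the weights, as in [1]. The off-diagonal blocks come from the skip connection. On an irrelevant feature they win, and the growth rate is $\rho_j/(2\chi(|\beta|))$.

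The skip connection delivers $x_j$ to the readout, where it adds gradient noise in proportion to $\rho_j$. The block can remove that noise by cancelling $x_j$. To cancel it, the first layer has to compute it.

## 5 Practical implications

**Large first-layer weights need not indicate relevance.** A residual network may keep a feature only because the labels are unreliable when that feature is large. Raising $\eta/b$ lowers $\kappa$ and strengthens this effect.

**The network stores noise variances.** Let $x$ consist of a bounded centered feature $x_1$ and an independent one-hot code for the annotator. Suppose annotator $j$ has frequency $n_j$ and reports $x_1$ plus independent bounded centered noise of variance $\sigma_j^2$. Assumption 1 holds with $\rho_j=n_j\sigma_j^2$. Since $\mu$ is strictly decreasing above the threshold, every above-threshold $\rho_j$ can be read from the trained weights.

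**Misspecification counts as noise.** Neither theorem requires $\mathbb E[y|x]$ to be linear. For Gaussian inputs and $y=x_1+x_2\cdots x_{k+1}$ with $k\ge2$, the variables of the monomial have noise level $3$ and the others have level $1$. So Theorem 2 applies to them.

## 6 Conclusion

In a residual network, the implicit regularization of SGD performs a spectral analysis of the squared residuals and writes the result into the first layer.

**Limitations.** In both theorems the individual pre-activations are small, so the activation acts through its linearization. ReLU is not covered. Theorem 1 follows the weights to order one, but in fixed dimension and over an arbitrary fixed slow-time horizon. Theorem 2 is quantitative in $d$, but stops while the weights are still small. We have not determined the limit when Assumption 1 fails.

## Appendix A. Proof of Theorem 1

In both appendices, $\mathbb E_t$ is expectation given the past, and $c,C$ are positive constants that may change from line to line. Write $\tau=\operatorname{tr}\Sigma$.

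### A.1 The linear model

Let $\vartheta=(u,Y)$, with $Y=[V,W^\top]\in\mathbb R^{2d\times2d}$, describe a block of width $2d$ with identity activation, first layer $V$ and second layer $W$. It computes $\pi(\vartheta)^\top x$, where $\pi=M^\top u$ and $M=I+WV$. Put $\xi=\pi-\beta$, $L=\frac12\xi^\top S\xi$ and $J=D\pi$. Then
$$K:=JJ^\top=M^\top M+|u|^2V^\top V+|W^\top u|^2I .$$
If $u\ne0$ then $K\succ0$, because $Vx=0$ implies $Mx=x$. Hence $\Gamma=\{\xi=0\}$ is an analytic manifold, and on it the Hessian of $L$ has rank equal to the codimension.

For such a manifold of minimizers of a smooth function, the following is known [18, 9, 8]. The points whose gradient flow converges to a point of $\Gamma$ form an open set containing $\Gamma$. The limit map $\Phi$ is smooth on this set and satisfies $D\Phi\,\nabla L=0$. On $\Gamma$, $D\Phi$ is the orthogonal projection onto the tangent space.

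Define
$$F=-\frac\kappa2D\Phi\,\vartheta+\frac12\sum_j\rho_j\,D^2\Phi[\nabla\pi_j,\nabla\pi_j].$$

**Lemma 1.** *The gradient flow of $L$ from $\vartheta^0=(0,\alpha I)$ converges to a point of $\Gamma$. The solution $\bar\vartheta(s)$ of $\dot{\bar\vartheta}=F(\bar\vartheta)$ from that point stays in $\Gamma$ and converges. The matrices $K$ and $Y$ are invertible along both flows at finite times.*

*Let $\bar u=\lim|u|$. In the limit, $V^\top VP=\varphi(\Sigma)P$ and $MP=\mu(\Sigma)P$. Part 2 of Theorem 1 holds. Under the hypotheses of part 3, the limit has $Ve_1=W^\top e_1=0$ and $\bar u=|\beta|$.*

*Proof.* **Symmetry.** Let $v_j=Ve_j$ and $w_j=W^\top e_j$. At $\vartheta^0$ the pairs $(v_j,w_j)$ span mutually orthogonal planes $H_j\subset\mathbb R^{2d}$.

For $j\ge2$, negate the $j$th input coordinate and the hidden plane $H_j$. This isometry preserves $L$, $\Gamma$ and
$$\Psi=\tfrac14\big(\operatorname{tr}(\Sigma K)+\kappa|\vartheta|^2\big).$$
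The common fixed set of these isometries is
$$\mathcal C=\{u\in\mathbb Re_1,\ \ v_j,w_j\in H_j\text{ for all }j\}.$$
So $\mathcal C$ is invariant under the gradient flows of $L$ and of $\Psi|_\Gamma$. On $\mathcal C$, the matrices $K$ and $M$ are diagonal, with $M_j=1+v_j\cdot w_j$.

**The first flow.** Only $u_1,v_1,w_1$ move. We have $\dot\xi_1=-S_{11}K_{11}\xi_1$, so $\xi_1$ stays negative. Also
$$\dot u_1=-S_{11}\xi_1M_1,\qquad \dot M_1=-S_{11}\xi_1u_1(|v_1|^2+|w_1|^2).$$
Thus $M_1\ge1$, $0\le u_1\le|\beta|$ and $K_{11}\ge1$, and $\xi_1$ decays exponentially. The pair $(v_1,w_1)$ solves a linear equation with integrable coefficients. It therefore converges and remains linearly independent.

**The second flow is a gradient flow.** Let $X_j$ denote differentiation along $\nabla\pi_j$. We have $\sum_iS_{ii}\xi_i\,X_i\Phi=0$ identically, and $X_i\Phi=0$ on $\Gamma$. Applying $X_j$ twice at a point of $\Gamma$ gives
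$$\sum_iS_{ii}K_{ij}\,X_jX_i\Phi=0.$$
On $\mathcal C$ this means $X_jX_j\Phi=0$, that is,
$$D^2\Phi[\nabla\pi_j,\nabla\pi_j]=-\tfrac12D\Phi\,\nabla K_{jj}.$$
Hence $F=-D\Phi\,\nabla\Psi$ on $\mathcal C\cap\Gamma$. By uniqueness, $\bar\vartheta$ is the gradient flow of $\Psi$ on $\mathcal C\cap\Gamma=\{u_1M_1=|\beta|\}$. There,
$$4\Psi=\sum_j\rho_j\big(M_j^2+u_1^2|v_j|^2\big)+\tau u_1^2|w_1|^2+\kappa\Big(u_1^2+\sum_j(|v_j|^2+|w_j|^2)\Big).$$
This function is analytic and coercive. Bounded gradient trajectories of analytic functions converge [19], so $\bar\vartheta$ converges to a critical point. The constraint keeps $u_1$ and $M_1$ positive, also in the limit.

Both $\Psi$ and the constraint depend on each pair $(v_j,w_j)$ only through its Gram matrix. So each pair obeys a linear equation with continuous coefficients, and $Y$ stays invertible.

**Irrelevant features.** Fix $j\ge2$ and drop the index. The constraint does not involve $(v,w)$, so
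$$2\dot v=-\rho Mw-(\kappa+\rho u_1^2)v,\qquad 2\dot w=-\rho Mv-\kappa w .\tag{2}$$
At $M=0$ these give $2\dot M=2\kappa+\rho u_1^2>0$. Thus $M$ stays positive.

If the limit of $(v,w)$ is nonzero, then (2) gives
$$\rho^2M^2=\kappa(\kappa+\rho\bar u^2),\qquad 1-M=\r M|v|^2/\kappa\ \text{ with }\r=\rho,\quad 1-M>0 .$$
So $M=\mu(\rho)<1$ and $|v|^2=\varphi(\rho)$.

It remains to exclude the limit zero when $\mu(\rho)<1$. Let $a=(v\cdot v(0),\,-w\cdot v(0))\in\mathbb R^2$. It starts at $(\alpha^2,0)$ and solves
$$2\dot a=\begin{pmatrix}-(\kappa+\rho u_1^2)&\rho M\\ \rho M&-\kappa\end{pmatrix}a .$$
The off-diagonal entries are positive, so $a$ stays nonnegative and nonzero. If $(v,w)\to0$, then $M\to1$ and the matrix converges to one with negative determinant. That matrix has a positive eigenvalue, with a positive eigenvector $a_*$. Eventually $\frac d{ds}(a_*\cdot a)\ge c\,a_*\cdot a>0$, which contradicts $a\to0$.

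**The relevant feature.** At the limit put $n=M_1-1$ and
$$Q=\kappa+\sum_j\rho_j|v_j|^2+\tau|w_1|^2,\qquad \Omega=\rho_1M_1-\bar u^2Q/M_1.$$
Substitute $u_1=|\beta|/M_1$ in $\Psi$. The critical point equations are
$$(\kappa+\rho_1\bar u^2)v_1=-\Omega w_1,\qquad(\kappa+\tau\bar u^2)w_1=-\Omega v_1.$$
Suppose $(v_1,w_1)\neq0$. Then $\Omega^2=(\kappa+\rho_1\bar u^2)(\kappa+\tau\bar u^2)$, and
$$(\kappa+\rho_1\bar u^2)|v_1|^2=(\kappa+\tau\bar u^2)|w_1|^2=-\Omega n>0 .$$

If $n<0$, then $\bar u>|\beta|$ and $\rho_1>\Omega\ge\kappa+\rho_1\bar u^2$. This is impossible when $\rho_1\le\kappa$ or $|\beta|\ge1$, which proves part 2.

If $n>0$, then $\bar u<|\beta|$ and $(1+n)|\Omega|\le\bar u^2Q$. Assume the hypotheses of part 3. Since $n\bar u^2\le|\beta|^2/4\le\frac12$, we have
$$\bar u^2\rho_1|v_1|^2\le\tfrac12|\Omega|,\qquad \bar u^2\tau|w_1|^2\le n|\Omega|,\qquad \rho_j\varphi(\rho_j)\le(\rho_j-\kappa)_+.$$
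Therefore
$$\bar u\sqrt{\kappa\tau}\le|\Omega|\le2\bar u^2\Big(\kappa+\sum_j(\rho_j-\kappa)_+\Big),$$
contradicting those hypotheses. So $v_1=w_1=0$ and $\bar u=|\beta|$. ∎

### A.2 Averaging

Fix $s_1$. Let $\mathcal K$ be a compact neighborhood of the first flow and of $\bar\vartheta([0,s_1])$. Choose it so small that, on a neighborhood of $\mathcal K$, the map $\Phi$ is defined and $K,Y$ are invertible.

**Lemma 2.** *Let $\vartheta_t$ be adapted, with $\vartheta_0\to\vartheta^0$ in probability. Suppose that, until it leaves $\mathcal K$,*
$$\vartheta_{t+1}=(1-\eta\lambda)\vartheta_t-\eta J^\top g_t+o(\eta\varepsilon),\qquad g_t=\frac1b\sum_i(\xi^\top x_i-r_i)x_i,$$
*with a uniform error term. Then, for every $s_0\in(0,s_1)$,*
$$\sup_{s_0\le\eta\varepsilon t\le s_1}|\vartheta_t-\bar\vartheta(\eta\varepsilon t)|\to0\quad\text{in probability.}$$

*Proof.* Stop the process on leaving $\mathcal K$ or at slow time $s_1$. The vector $g_t$ has conditional mean $S\xi$ and covariance $(\Sigma+O(\sqrt L))/b$. The increment $a_t=\vartheta_{t+1}-\vartheta_t$ satisfies
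$$|a_t|\le C\eta,\qquad(\mathbb E_t|a_t|^4)^{1/4}\le C(\eta\sqrt L+\sqrt{\eta\varepsilon}).$$
On $\mathcal K$ we have $|\nabla L|^2\ge cL$. Taylor expansion and Young's inequality give
$$\mathbb E_tL_{t+1}\le(1-c\eta)L_t+C\eta\varepsilon,\qquad \mathbb E_tL_{t+1}^2\le L_t^2+C\eta\varepsilon^2 .\tag{3}$$
In particular, $\mathbb E\sum_t\eta L_t\le C$, the sum being over steps before stopping.

Now expand $\Phi(\vartheta_{t+1})-\Phi(\vartheta_t)$. A smooth function that vanishes on $\Gamma$ is $O(\sqrt L)$ on $\mathcal K$. This applies to $D\Phi\,J^\top$ and to $F-F\circ\Phi$. Since $D\Phi\,\nabla L=0$, the increment of $\Phi$ is the sum of three terms:

- the drift $\eta\varepsilon F(\Phi(\vartheta_t))$;
- a martingale difference with variance $O(\eta\varepsilon L+\eta^4L^2+\eta^2\varepsilon^2)$;
- an error with conditional mean absolute value $O(\eta\varepsilon\sqrt L+\eta^2L)+o(\eta\varepsilon)$.

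By the bound on $\sum_t\eta L_t$ and Cauchy–Schwarz, the total variance and the total error tend to zero. Doob's and Gronwall's inequalities give
$$\sup_t|\Phi(\vartheta_t)-\bar\vartheta(\eta\varepsilon t)|\to0$$
in probability, up to the stopping time.

For fixed $T_0$, the same two inequalities show that the first $T_0/\eta$ iterates follow the gradient flow. Take $T_0$ large. The second inequality in (3) and the supermartingale maximal inequality then keep $L$ as small as desired afterwards, with probability as close to one as desired. Since $|\vartheta-\Phi(\vartheta)|\le C\sqrt L$, the process stays near $\bar\vartheta$ and does not leave $\mathcal K$. ∎

### A.3 The wide nonlinear block

Let $Z_t=[W_1,W_2^\top]\in\mathbb R^{m\times2d}$, with rows $z_i$. Write $Z_0=OY_0$, where $O^\top O=I$ and $Y_0=(Z_0^\top Z_0)^{1/2}$. Then $Y_0\to\alpha I$ in probability. With probability tending to one, all rows of $O$ have norm at most $\nu=C\sqrt{\log m/m}$.

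Define
$$\hat g_t=\frac1b\sum_i(f_{\theta_t}(x_i)-y_i)x_i,\qquad Y_{t+1}=Y_t\big((1-\eta\lambda)I+\Lambda(u_t,-\eta\hat g_t)\big).$$
Work until $\vartheta_t=(u_t,Y_t)$ leaves $\mathcal K$, or a row of $Z_t-OY_t$ exceeds $m^{-1/2}$ in norm. Until then, $|z_i|\le C\nu$ and $\|Z_t\|_F\le C$.

By Taylor expansion of $\sigma$, each row of $Z_t$ obeys the same recursion as the rows of $Y_t$, with error $O(\eta\nu^2)$ per step. These errors are propagated by the bounded matrices $Y_{t'}^{-1}Y_t$. So every row of $Z_t-OY_t$ has norm $O(\nu^2/\varepsilon)=o(m^{-1/2})$, and the second stopping condition is never met.

Because $m\ge\varepsilon^{-5}$,
$$\|Z_t-OY_t\|_F+\sum_i|z_i|^3\le C\frac{\log m}{\varepsilon\sqrt m}=o(\varepsilon).$$
Hence $W_2\sigma(W_1x)=WVx+o(\varepsilon)$ on the support of $\mathcal D$, and $\vartheta_t$ satisfies the hypothesis of Lemma 2. Also $W_1^\top W_1=V^\top V+o(1)$ and $W_2W_1=WV+o(1)$. Lemmas 1 and 2 now give Theorem 1. ∎

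## Appendix B. Proof of Theorem 2

Constants here do not depend on $d$ or $\alpha$. Note that $T$ and $b$ are bounded by powers of $d$.

### B.1 The linearized dynamics

We first study the recursion
$$\xi_{t+1}=\xi_t+\Delta_t,\qquad \Delta_t=-\frac\eta b\sum_i(\xi_t^\top x_i-r_i)x_i,\qquad z_{t+1}=\big(I+\Lambda(\beta+\xi_t,\Delta_t)\big)z_t,$$
with $\xi_0=0$. Let $U_{t',t}$ be the linear map sending $z_{t'}$ to $z_t$. It is independent of the initial weights.

Suppose $|\xi_t|\le1$, and let $w$ be determined by the past. Hölder's and Rosenthal's inequalities give
$$\mathbb E_t\Delta=-\eta\xi,\qquad \|\operatorname{Cov}_t\Delta-\eta\varepsilon\Sigma\|\le C\eta\varepsilon|\xi|,\qquad \|w^\top(\Delta+\eta\xi)\|_q\le C_q\sqrt{\eta\varepsilon}\,|w|,\tag{4}$$
where $\|\cdot\|_q$ is the conditional $L^q$ norm. In particular, $\||\Delta+\eta\xi|\|_q\le C_q\sqrt{\eta\varepsilon d}$.

Set
$$\ell=d^{\gamma/4},\qquad \delta=\ell\varepsilon d,\qquad \omega=d^{-\gamma/8},$$
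so that $\ell\sqrt\delta\le\omega$ and $\ell\eta\le\omega$. Let $t^*$ be the first time that $|\xi_t|^2>\delta$. We have
$$\xi_t=\sum_{t'<t}(1-\eta)^{t-1-t'}(\Delta_{t'}+\eta\xi_{t'}).$$
Burkholder's inequality bounds the $L^q$ norm of $|\xi_t|1_{t\le t^*}$ by $C_q\sqrt{\varepsilon d}$. Taking $q$ large and using a union bound gives $\mathbb P(t^*\le T)=o(1)$.

### B.2 One step

Two features prevent a direct averaging argument. The matrix $\mathcal A$ has norm of order $d$, and the error terms can be larger than the drift in Euclidean norm. We therefore measure $w=(w^1,w^2)\in\mathbb R^{2d}$ in the time-dependent norm
$$N(w)^2=\varepsilon|w|^2+(\xi^\top w^1)^2+(\xi^\top w^2)^2+\varepsilon d\,(\beta^\top w^2)^2 .$$
For $t<t^*$, formula (1) gives
$$\varepsilon|w^\top\mathcal Aw'|\le CN(w)N(w'),\qquad|\varepsilon\mathcal Aw|\le C\sqrt\delta\,N(w),\qquad N(w)\le C\sqrt\delta\,|w|.\tag{5}$$

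Write $\Lambda_\xi=\Lambda(\beta,\xi)$ and $G=I+\eta\varepsilon\mathcal A$. For $z=(p,q)$, define
$$\hat z=H(\xi)z,\qquad H(\xi)=I-\Lambda_\xi+\tfrac12\Lambda_\xi^2-\tfrac12\Lambda(\xi,\xi),$$
$$R_t=\hat z_{t+1}-G\hat z_t,\qquad n_t=(\xi_t^\top p_t)^2+(\xi_t^\top q_t)^2 .$$

**Lemma 3.** *For $t<t^*$ and every $w$ determined by the past:*

1. $|\hat z-z|\le C\omega|z|$ *and* $N(\hat z-z)\le C\omega N(z)$;
2. $|w^\top\mathbb E_tR_t|\le C\omega\eta\,N(w)N(z)$;
3. $\mathbb E_t|R_t|^2\le C\omega\eta\,N(z)^2$;
4. $\mathbb E_tn_{t+1}\le(1-\eta)n_t+C\eta\varepsilon|z|^2+C\omega\eta\,N(z)^2$.

*Proof.* **Bookkeeping.** A scalar determined by the past has *size* $a$ if its modulus is at most $Ca$. A random scalar $X$ is an *increment of size* $a$ if $|\mathbb E_tX|\le C\eta a$ and $\|X\|_q\le C_q\sqrt\eta\,a$ for every $q$. By Hölder's inequality, a product containing at least one increment is an increment, and sizes multiply.

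Each matrix $\Lambda$ that occurs is a sum of rank-one matrices built from the five vectors
$$(\xi,0),\quad(\Delta,0),\quad(0,\xi),\quad(0,\Delta),\quad(0,\beta).$$
Products of these matrices therefore expand into products of inner products. Define the *degree* of a term as its number of factors $\xi$ and $\Delta$. From (4) we obtain the following.

- An inner product of degree $j$ between two of $\xi,\Delta,\beta$ has size $\delta^{j/2}$.
- The inner product of $w$ with one of the five vectors, of degree $j\in\{0,1\}$, has size $\sqrt\ell\,\delta^{(j-1)/2}N(w)$.
- Each of these inner products that contains $\Delta$ is an increment of the stated size.

Consequently, a term of degree $j$ that is bilinear in $w$ and $z$ has size
$$\ell\,\delta^{j/2-1}N(w)N(z).\tag{6}$$

**Part 1.** The first bound follows from $\|H-I\|\le C\sqrt\delta$. For the second, the vectors $(\xi,0)$ and $(0,\xi)$ have $N$-norm $O(\delta)$, and $(0,\beta)$ has $N$-norm $O(\sqrt\delta)$. So a term of degree $j\ge1$ in $\hat z-z$ has $N$-norm at most $C\sqrt\ell\,\delta^{j/2}N(z)$.

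**Part 2.** We have
$$\hat z_{t+1}-\hat z_t=\Big[H(\xi+\Delta)\big(I+\Lambda_\Delta+\Lambda(\xi,\Delta)\big)-H(\xi)\Big]z .$$
Every term contains $\Delta$. The terms of degree one cancel. By (6), those of degree at least three contribute at most $C\omega\eta N(w)N(z)$ to the conditional mean. The terms of degree two sum to
$$\tfrac12\big[\Lambda(\xi,\Delta)-\Lambda(\Delta,\xi)\big]+\tfrac12\big[\Lambda_\Delta\Lambda_\xi-\Lambda_\xi\Lambda_\Delta\big]-\frac12\begin{pmatrix}|\beta|^2\Delta\Delta^\top&\Delta\Delta^\top\\ \Delta\Delta^\top&|\Delta|^2\beta\beta^\top\end{pmatrix}.$$
The first two brackets have mean zero, because $\mathbb E_t\Delta$ is parallel to $\xi$. In the last matrix, substitute
$$\mathbb E_t\Delta\Delta^\top=\eta\varepsilon\Sigma+\eta^2\xi\xi^\top+O(\eta\varepsilon\sqrt\delta),$$
with the error in operator norm. This gives $\eta\varepsilon\mathcal A$, up to a bilinear form bounded by $C\eta(\eta\ell+\sqrt\delta)N(w)N(z)$. Finally, replace $\mathcal Az$ by $\mathcal A\hat z$, using (5) and part 1.

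**Part 3.** We have $\||\Delta|\|_q\le C_q\sqrt{\eta\delta}$. So a term of degree $j\ge2$ in $\hat z_{t+1}-\hat z_t$ has conditional $L^2$ norm at most $C\sqrt{\eta\ell}\,\delta^{(j-1)/2}N(z)$. The remaining term $\eta\varepsilon\mathcal A\hat z$ is bounded using (5).

**Part 4.** The change in $\xi^\top p$ is $\Delta^\top p$ plus terms of degree at least two. These terms are increments of size $\sqrt{\ell\delta}\,N(z)$. By (4),
$$\mathbb E_t(\xi^\top p+\Delta^\top p)^2\le(1-\eta)^2(\xi^\top p)^2+C\eta\varepsilon|p|^2.$$
Expand the square, and argue in the same way for $q$. ∎

### B.3 One unit of slow time

Let $t_1=\lceil1/(\eta\varepsilon)\rceil$ and $\mathcal B=G^{t_1}$.

**Lemma 4.** *Let $z$ be a unit vector determined by the past at time $t_0$. On $\{t_0<t^*\}$, for all $t\ge t_0$,*
$$\mathbb E_{t_0}\big[|U_{t_0,t}z|^21_{t<t^*}\big]\le Ce^{C\eta\varepsilon(t-t_0)},\qquad \mathbb E_{t_0}\big[|U_{t_0,t_0+t_1}z-\mathcal Bz|^21_{t_0+t_1<t^*}\big]\le C\omega .$$

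*Proof.* All expectations are restricted to times before $t^*$. Since $c_0d\le\tau\le Cd$ and $\eta\varepsilon d\to0$,
$$|Gw|^2\le(1+C\eta\varepsilon)|w|^2-c\,\eta\varepsilon d\,(\beta^\top w^2)^2 .\tag{7}$$
By (5), $N(Gw)\le2N(w)$. Parts 2 and 3 of Lemma 3 then give
$$\mathbb E_t|Gw+R_t|^2\le|Gw|^2+C\omega\eta\,N(z_t)\big(N(w)+N(z_t)\big).\tag{8}$$

Take $w=\hat z_t$ in (8), add part 4, and use (7) and part 1. For large $d$, the energy $\mathcal E_t=|\hat z_t|^2+n_t$ satisfies
$$\mathbb E_t\mathcal E_{t+1}\le(1+C\eta\varepsilon)\mathcal E_t-c\eta\,N(z_t)^2 .$$
This proves the first claim. It also shows that $\mathbb E_{t_0}\sum\eta N(z_t)^2\le C$ over the next $t_1$ steps.

Put $\bar z_t=G^{t-t_0}\hat z_{t_0}$. Over these steps, (7) bounds both $|\bar z_t|$ and $\sum\eta\varepsilon d(\beta^\top\bar q_t)^2$ by $C$. For any $w$ known at time $t_0$, (4) gives
$$\mathbb E_{t_0}(\xi_t^\top w)^2\le\big((1-\eta)^{t-t_0}\delta+C\varepsilon\big)|w|^2.$$
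Hence $\mathbb E_{t_0}\sum\eta N(\bar z_t)^2\le C$ as well.

Now apply (7) and (8) with $w=\hat z_t-\bar z_t$, and sum over the $t_1$ steps. At their end, $\mathbb E_{t_0}|\hat z-\bar z|^2\le C\omega$. Part 1 of Lemma 3 removes the hats. ∎

### B.4 Alignment

Write $\chi=\chi(|\beta|)$. On feature $j\ge2$, the eigenvalues of $\mathcal A$ are $\rho_j/(2\chi)$ and $-\rho_j\chi/2$. The first has eigenvector $(e_j,-\chi e_j)$. On feature $1$, both eigenvalues are nonpositive once $|\beta|^4\tau\ge\rho_1$, which holds for large $d$. So the top $k$ eigenvectors span
$$\mathcal N'=\{(w,-\chi w):w\in\mathcal N\}.$$
The exterior power $\wedge^k\mathcal B$ has a simple top eigenvalue $\Theta\in[1+c,C]$. Its unit eigenvector $\mathbf e$ represents $\mathcal N'$. All other eigenvalues lie in $[0,(1-2c_1)\Theta]$, for a constant $c_1>0$.

Let $\mathbf z_0$ be either $\mathbf e$ or the wedge product of $k$ initial neurons. Put
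$$\mathbf z_i=\Theta^{-i}(\wedge^kU_{0,it_1})\mathbf z_0.$$
At each time $it_1$, apply Lemma 4 and Markov's inequality to an orthonormal basis of the current span. With probability $1-O(\sqrt\omega\log d)-o(1)$, for all $i<\lceil C_1\log d\rceil$,
$$|\mathbf z_{i+1}-\Theta^{-1}(\wedge^k\mathcal B)\mathbf z_i|\le\varrho|\mathbf z_i|,\qquad\varrho=C\omega^{1/4}.$$

Write $\mathbf z_i=a_i\mathbf e+\mathbf y_i$ with $\mathbf y_i\perp\mathbf e$, and consider the cone $|a|\ge\sqrt\varrho\,|\mathbf y|$. For large $d$, the last display has two consequences.

- Outside the cone, $|\mathbf z_{i+1}|\le(1-c_1)|\mathbf z_i|$.
- Inside the cone,
$$|a_{i+1}|\ge(1-2\sqrt\varrho)|a_i|,\qquad \frac{|\mathbf y_{i+1}|}{|a_{i+1}|}\le(1-c_1)\frac{|\mathbf y_i|}{|a_i|}+2\varrho.$$
In particular, the cone is invariant.

Starting from $\mathbf z_0=\mathbf e$, we obtain $\|\wedge^kU_{0,it_1}\|\ge\Theta^i/2$.

Now start from $k$ Gaussian neurons. They are independent of $U_{0,it_1}$. Their coordinates along its top $k$ right singular vectors therefore form a Gaussian matrix. Its determinant exceeds $\alpha^k/\log d$ in modulus with probability $1-o(1)$. So, for any given $i\le\lceil C_1\log d\rceil$, with probability $1-o(1)$,
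$$|\mathbf z_i|\ge\frac{\alpha^k}{2\log d},\qquad |\mathbf z_0|\le(2\alpha\sqrt d)^k.\tag{9}$$
Take $i=\lceil(k/c_1)\log d\rceil$. Then (9) rules out having stayed outside the cone up to that index. After $O(\log d)$ further indices, $|\mathbf y|/|a|\le C\varrho$. Thus, for $C_1$ large, the span of the $k$ linearized neurons at time $T$ is within $o(1)$ of $\mathcal N'$. Taking first components proves part 1 for the linearized dynamics.

Also $\|U_{0,T}\|\ge\|\wedge^kU_{0,T}\|^{1/k}\ge d^3$ when $C_1$ is large. With probability $1-o(1)$, each Gaussian neuron therefore reaches norm at least $d^2\alpha$. Since it lies close to $\mathcal N'$, its incoming part carries a constant fraction of this norm. This proves part 2 for the linearized dynamics.

### B.5 The nonlinear deep network

Let $\hat S_t=\frac1b\sum_ix_ix_i^\top$. Then
$$\mathbb E_t|(I-\eta\hat S_t)w|^2\le\big((1-\eta)^2+C\eta\varepsilon d\big)|w|^2\le|w|^2.$$
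Combine this with Lemma 4, Markov's inequality and a union bound. With probability $1-o(1)$, all of the following have norm at most $d^{C_3}$ up to time $T$: the samples, the maps $U_{t',t}$, and the consecutive products of the matrices $I-\eta\hat S_t$.

Suppose the block weights have had norm at most $d^{C_3+1}\alpha$ up to time $t$. Then each block changes the forward and backward signals by $O(d^C\alpha^2)$. So $u-\beta$ follows the recursion for $\xi$ with errors of this order, and variation of constants gives
$$|u_t-\beta-\xi_t|\le d^C\alpha^2.$$
By Taylor expansion of $\sigma$, every neuron of every block then follows the linearized recursion with error $O(d^C\alpha^2)$ per step. Hence
$$|z_{t+1}-U_{0,t+1}z_0|\le d^C\alpha^2.\tag{10}$$
For $C_2$ large, this closes the induction up to time $T$.

By (9) and the bound on $U_{0,T}$, the matrix of any $k$ linearized neurons at time $T$ has smallest singular value at least $d^{-C}\alpha$. For $C_2$ large, the error (10) is negligible in comparison. Both conclusions therefore pass to the network. ∎

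## Appendix C. Proof of Proposition 1

If $y=\beta^\top x+h(x)\zeta$, the loss is $\frac12\mathbb E(f_\theta(x)-\beta^\top x)^2$ plus a constant. Its gradient does not involve $h$.

For GD, Appendix A applies with $g_t=S\xi$ and with $\Sigma$ replaced by zero. Equation (2) becomes $2\dot v=-\kappa v$, $2\dot w=-\kappa w$, so the irrelevant weights tend to zero.

In Appendix B, the linearized GD dynamics has $\Delta_t=0$ and $U_{t',t}=I$. The argument of §B.5, with expectations in place of batch averages, gives $|z_T-z_0|\le d^C\alpha^2=o(\alpha)$. ∎
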